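# A Polylogarithmic Approximation for Compressor Placement in Potential-Based Networks with Four Parallel Lines

Claude

*Autonomous unpublished manuscript*

We study where to install compressors, within a budget, in an existing potential-based flow network of fixed degree $r\ge 1$. The topology, the resistances, the site costs and the numbers of entries and exits are arbitrary. All nodes share one potential interval, and no single compressor unit boosts by more than its length.

We give a linear relaxation of polynomial size and round it without exceeding the budget. The selected compressors achieve the optimal throughput up to a factor $O(\log^{5+4/r}(nB))$, where $n$ is the size of the network and $B$ is the total integral supply. The guarantee assumes that every pipe is available in four parallel copies, that control valves are free, and that units may be combined in series and in parallel at a site. It holds against the optimum of this four-line network and against the optimum of the ordinary single-line model.

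With one line and many entries and exits, approximating the throughput within $n^{1/r-\epsilon}$ is NP-hard, even with control valves.

## 1 Introduction

Kroner and Joormann [1] derive valid inequalities for the design of gas networks with compressors. In such a network, the flow $f_a$ on a pipe $a=(v,v')$ and the potentials at its ends satisfy
$$\pi_v-\pi_{v'}=\beta_a\operatorname{sign}(f_a)|f_a|^r,$$
with $r=2$ for gas. The potentials must stay in a prescribed interval, and compressors restore potential lost to friction. Following Börner et al. [2], the inequalities of [1] compare the loss across a sequence of nested cuts with the available potential. Every compressor between the first and the last cut contributes a credit.

The strength of these inequalities is left open in [1]. One difficulty is that a compressor is credited to the whole flow, even if little of the gas can reach it. This can overestimate the throughput by a polynomial factor (Proposition 7.1). We therefore ask whether some tractable family of inequalities is strong enough to determine where the compressors should go.

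For networks with four parallel lines and control valves, we answer this question up to a polylogarithmic factor. The contribution has three parts.

1. We derive valid inequalities that record which pipes a compressor serves, at every distance scale. They have an extended formulation of polynomial size and require no choice of terminal sets or of a sequence length.
2. We show that independent rounding of a fractional placement yields a cut condition: the energy dissipated in any node set is at most a polylogarithmic multiple of the flow through its boundary, terminals and compressors.
3. We show that this cut condition is sufficient, up to a polylogarithmic factor, for a steady state on four lines.

Together these give the main result, Theorem 6.6. For gas, the factor is $O(\log^7(nB))$, and it is $O(\log^7 n)$ for one entry and one exit. The budget, the common potential bounds and the flow bounds are all respected. The pipes are taken as given, and the computed operation is in general not feasible on a single line. Proposition 7.2 shows that a single line admits no such guarantee unless P = NP.

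Section 2 reviews earlier work and Section 3 states the models. Sections 4, 5 and 6 contain the three parts above. Section 7 proves the two lower bounds.

## 2 Related Work

Pfetsch et al. [3] survey potential-based flows. Groß et al. [4] show that switches make flow maximization NP-hard. Compressor siting has been treated by nonlinear programming at least since Edgar et al. [5], who consider lines and trees. For meshed networks, Borraz-Sánchez et al. [6] develop a mixed-integer convex relaxation. It replaces the pipe equation by an inequality, which is also how we model control valves. Chan et al. [7] approximate a passive design problem with $r=1$, two terminals, unit costs and unit resistances. We know of no earlier polylogarithmic guarantee for compressor placement in meshed networks, with or without parallel lines.

Two of our tools come from approximation algorithms. Charikar et al. [8] place processing nodes under a budget by giving each site its own flow, sampling the sites and rescaling these flows. We use the same device. Their flow needs processing once, whereas gas needs repeated compression at intervals that depend on the load.

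The partition in Lemma 6.1 is a variant of the well-linked decompositions of Räcke [9]. Its split-and-merge proof follows an idea used by Chuzhoy [10], and related partitions with routable boundaries appear in [11]. Lemma 6.3 is a ball-growing argument in the style of Leighton and Rao [12].

The closest work is [1] and [2]. Our starting point is the path estimate of [1, Lemma 4.5]: the friction along a flow path is at most the potential range plus the boosts on the path. We apply it to all subpaths at once and keep track of the compressor that supplies each boost.

## 3 Preliminaries

Let $G=(V,A)$ be a weakly connected directed multigraph without loops, and let $n:=|V|+|A|$. Its arcs are pipes, which can be used in both directions. For $U\subseteq V$, let $\delta(U)$ be the set of pipes with exactly one end in $U$, and $A(U)$ the set of pipes with at least one end in $U$. A vector evaluated at a set denotes the sum of its entries over that set. The net outflow of a flow $f$ is $\operatorname{div}f$.

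The degree $r\ge1$ is a fixed rational number, and all data are rational. Pipe $a$ has resistance $\beta_a>0$ and flow bound $\bar f_a>0$. The balance vector $b\in\mathbb Z^V\setminus\{0\}$ satisfies $b(V)=0$. Nodes with $b_v>0$ are *entries* and nodes with $b_v<0$ are *exits*. We write $|b|$ for the vector of absolute values and $B:=|b|(V)/2$. The common potential interval is scaled to $[0,1]$.

A set $A^c\subseteq A$ of *sites* is given. A compressor unit at site $a$ has cost $k_a\ge0$, maximal boost $\gamma_a\in(0,1]$ and flow bound $\bar q_a>0$. With $x\in\{0,1\}^A$, $y\in\{0,1\}^{A^c}$ and $\alpha_a=0$ for $a\notin A^c$, the ordinary model with *throughput* $\theta\ge0$ is
$$
\begin{aligned}
&\operatorname{div}f=\theta b,\qquad \pi\in[0,1]^V,\\
&x_a=1\ \Rightarrow\ \pi_v-\pi_{v'}+\alpha_a=\beta_a\operatorname{sign}(f_a)|f_a|^r &&\forall a=(v,v')\in A,\\
&|f_a|\le \bar f_ax_a&&\forall a\in A,\\
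&0\le\alpha_a\le\gamma_ay_a,\qquad \alpha_a>0\ \Rightarrow\ 0\le f_a\le\bar q_a&&\forall a\in A^c.
\end{aligned}\tag{1}
$$
We call $\beta_a|f_a|^r$ the *friction* of $a$. Model (1) allows the modes active, bypass and closed. It contains every solution of the model in [1] when boosts do not exceed the potential range: a compressor arc there is a site with $x_a=y_a$. In the placement problem the pipes already exist, so $x$ describes valve positions and has no cost.

**Definition 3.1 (Stations).** A *train* at site $a$ consists of $\lceil1/\gamma_a\rceil$ units in series, so it can bridge the whole potential interval. A *station* at $a$ consists of $z_a\in\mathbb Z_{\ge0}$ parallel trains and is located at $\operatorname{tail}(a)$. The cost of $z$ is $\sum_a\lceil1/\gamma_a\rceil k_az_a$.

**Definition 3.2 ($M$-line operation).** Replace every node by $M$ *headers*, each with a potential in $[0,1]$. Replace every pipe by at most $M$ copies, each joining a freely chosen header at one end to a freely chosen header at the other. An *$M$-line operation* with stations $z$ and throughput $\theta$ is a flow between the headers with the following properties.

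1. If a copy of $a$ carries flow $g>0$, then $g\le\bar f_a$, and the potential drops by at least $\beta_ag^r$ in the direction of the flow. A control valve absorbs any excess.
2. Within a node, gas may pass through a control valve to any header whose potential is not larger.
3. Each train at $a$ may move up to $\bar q_a$ from one header of $\operatorname{tail}(a)$ to any other.
4. An entry $v$ feeds a total of $\theta b_v$ into its headers, and an exit $v$ draws a total of $\theta|b_v|$ from its headers. Otherwise flow is conserved at every header.

We use flow decomposition, the max-flow min-cut theorem, flow integrality and the optimality conditions for minimum-cost flows without further comment; see [13].

## 4 Multi-Scale Compressor Inequalities

Consider gas that has suffered a total friction $\tau$ since it entered the network. During the last $h$ units of this friction it must have received a boost of roughly $\min\{h,\tau\}$. We impose this balance on every pipe and for every power of two $h$. The large scales are what makes rounding possible. A pipe used at a fraction $1/h$ of its capacity has at most a fraction $1/h$ of the friction, so it can rely on compressors that are $h$ times farther away.

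### 4.1 A linear necessary condition

Let $N$ be the power of two with $n<N\le2n$, and set
$$D:=\{1/N,2/N,4/N,\dots,2\},\qquad H:=\{1,2,4,\dots,4N\}.$$
Both sets have $O(\log n)$ elements.

**Definition 4.1 (Links and walk flows).** A *link* $\ell$ consists of a pipe $a=a(\ell)$, a direction and a *length* $d_\ell\in D$. Its capacity is $u_\ell:=\min\{\bar f_a,u'\}$, where $u'>0$ is rational with $d_\ell\le\beta_a(u')^r\le2d_\ell$.

A *walk flow* $\lambda$ assigns weights $\lambda_P\ge0$ to finitely many nonempty walks $P=(\ell_1,\ell_2,\dots)$ of links. Its total weight is $|\lambda|$. Its load on $\ell$, counted with multiplicity, is $\lambda_\ell$. With $\tau_j(P):=d_{\ell_1}+\dots+d_{\ell_j}$, let
$$m_\ell(h):=\sum_P\lambda_P\sum_{j:\,\ell_j=\ell}\min\{h,\tau_j(P)\}.$$

The function $m_\ell(h)$ is nondecreasing, $m_\ell(h)/h$ is nonincreasing, and $m_\ell(h)\le h\lambda_\ell$.

Let $\mathcal R$ be the set of all $(x,y,\theta)\ge0$ for which there are walk flows $\lambda$ and $g^{a,h}$, for $a\in A^c$ and $h\in H$, as follows. The walks of $\lambda$ lead from entries to exits and have length at most $4N$. The walks of $g^{a,h}$ start at $\operatorname{tail}(a)$ and have length at most $h$. Moreover, for all $v$, $\ell$, $a$ and $h$,
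$$\text{the walks of $\lambda$ that start or end at $v$ have total weight }\theta|b_v|,\tag{2a}$$
$$\lambda_\ell\le u_\ell x_{a(\ell)},\tag{2b}$$
$$g^{a,h}_\ell\le3\gamma_ay_au_\ell,\qquad|g^{a,h}|\le3\gamma_ay_a\bar q_a,\tag{2c}$$
$$\Big|\sum_{a\in A^c}g^{a,h}_\ell-m_\ell(h)\Big|\le5\lambda_\ell.\tag{2d}$$
All lengths are multiples of $1/N$. The walk flows can therefore be written as ordinary flows in the acyclic layered graph on $V\times\{0,1/N,2/N,3/N,\dots,4N\}$, in which $m_\ell(h)$ is linear. Hence (2) is a linear system of polynomial size.

**Lemma 4.2.** *Let $\lambda$ be a walk flow as above that satisfies (2a) and (2b). Suppose that every position $j$ of every walk has a credit $\kappa_j\ge0$. Suppose that every positive credit is owned by a site whose tail is the initial node of $\ell_j$, and that the following hold.*

1. *Site $a$ owns at most one credit per walk, of size at most $3\gamma_ay_a$. The $\lambda$-weighted sum of its credits is at most $3\gamma_ay_a\bar q_a$.*
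2. *On every walk, $\sum_{k=i}^j(d_{\ell_k}-\kappa_k)\le3$ for all $i\le j$.*

*Then $(x,y,\theta)\in\mathcal R$.*

*Proof.* Fix a walk $P$. We first discard credit that is not needed. Let $\Delta_0:=0$ and
$$\kappa'_j:=\min\{\kappa_j,\Delta_{j-1}+d_{\ell_j}\},\qquad\Delta_j:=\Delta_{j-1}+d_{\ell_j}-\kappa'_j.$$
Then $\Delta_j=\max\{0,\Delta_{j-1}+d_{\ell_j}-\kappa_j\}$. So $\Delta_j$ is zero or one of the sums in condition 2, and $\Delta_j\in[0,3]$.

For every $i$ with $\kappa'_i>0$ and every $h\in H$, take the longest subwalk of length at most $h$ that begins at position $i$. If it is nonempty, add it to $g^{a,h}$ with weight $\lambda_P\kappa'_i$, where $a$ owns the credit. Condition 1 and (2b) give (2c) whenever $\lambda_\ell\le u_\ell$; we apply the lemma only with $x\le\mathbf 1$, and assume this from now on.

Fix a position $j$, and let $i\le j+1$ be minimal with $\sum_{k=i}^jd_{\ell_k}\le h$. This sum differs from $\min\{h,\tau_j(P)\}$ by at most $2$. The subwalks of scale $h$ that contain position $j$ have total weight
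$$\lambda_P\sum_{k=i}^j\kappa'_k=\lambda_P\Big(\sum_{k=i}^jd_{\ell_k}-\Delta_j+\Delta_{i-1}\Big).$$
This differs from $\lambda_P\min\{h,\tau_j(P)\}$ by at most $5\lambda_P$. Summing over all occurrences of $\ell$ gives (2d). $\square$

**Proposition 4.3.**

1. *Every solution of (1) satisfies $(x,y,\theta)\in\mathcal R$.*
2. *If stations $z$ admit a four-line operation with throughput $\theta$, then $(\mathbf 1,y,\theta/4)\in\mathcal R$ for $y_a:=\lceil1/\gamma_a\rceil z_a$.*

*Proof.* In both cases, every pipe or pipe copy has friction at most $2$. If it carries flow, represent it by the shortest link in the flow direction whose length is at least its friction. Its flow is then at most $u_\ell$, and $d_\ell$ is at most $1/N$ plus twice its friction.

1.: Decompose $f$ into cycles and simple paths from entries to exits. The paths form $\lambda$, and they have length at most $2n$. At a position that uses pipe $a$, place the credit $2\alpha_a$, owned by $a$. Condition 1 of Lemma 4.2 follows from the last line of (1). Along a subpath the potentials telescope, so its friction is at most $1+\sum\alpha_a$. It has fewer than $N$ links, so its length is at most $3+\sum2\alpha_a$. This is condition 2.

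2.: Decompose the flow between the headers and discard the cycles. Whenever a path uses the same station twice, delete the part in between and merge the two uses. The remaining uses divide the path into at most $n$ stretches. The potential does not increase within a stretch, so the friction of a stretch is at most $1$. After deleting closed subwalks, each stretch is a simple path of $G$ and has length at most $3$.

Place the credit $3$ on the first link of every nonempty stretch that begins at a station, owned by that station. Divide all weights by $4$, which gives (2b). Condition 1 holds because $\gamma_ay_a\ge z_a$. Condition 2 holds because a subwalk contains the credit of every stretch that it meets, except possibly the first. $\square$

### 4.2 Projection and separation

In the design variables, system (2) yields inequalities of the same shape as those of [1]: a weighted sum of pipes plus a credit for each compressor. Choose multipliers $\psi_\ell\ge0$ and $\xi_{\ell,h}\in\mathbb R$. Give walk $P$ the cost
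$$\sum_j\Big(\psi_{\ell_j}+\sum_{h\in H}\big(\xi_{\ell_j,h}\min\{h,\tau_j(P)\}-5|\xi_{\ell_j,h}|\big)\Big).$$
Let $T$ be the least cost of a walk flow $\lambda$ as above that satisfies (2a) with $\theta=1$. Let $C_a$ be the maximum of $\sum_{\ell,h}\xi_{\ell,h}g^{a,h}_\ell$ subject to (2c) with $y_a=1$. Adding (2b) and (2d) with these multipliers gives
$$\sum_\ell\psi_\ell u_\ell x_{a(\ell)}+\sum_{a\in A^c}C_ay_a\ \ge\ \theta T.\tag{3}$$
By Farkas' lemma, a nonnegative point outside $\mathcal R$ violates one of the inequalities (3). Such an inequality can be found by linear programming.

## 5 Rounding

The rounding step produces pipe capacities $c$ and compression capacities $\sigma$ that satisfy the following condition. Potentials are constructed from it in Section 6.

**Definition 5.1 (Energy cut condition).** Let $\Gamma\ge1$. A pair $(c,\sigma)\in\mathbb Q_{\ge0}^A\times\mathbb Q_{\ge0}^V$ is *$\Gamma$-admissible for $\theta$* if, for all $a\in A$ and $U\subseteq V$,
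$$\beta_ac_a^r\le\Gamma,\qquad c_a\le\Gamma^{1/r}\bar f_a,\tag{4a}$$
$$\theta\,b(U)\le c(\delta(U)),\tag{4b}$$
$$\sum_{a\in A(U)}\beta_ac_a^{r+1}\le\Gamma\big(c(\delta(U))+\theta|b|(U)+\sigma(U)\big).\tag{4c}$$

Fix a rational solution of (2) with $x=\mathbf 1$ and $\theta>0$. Select each site independently with probability $p_a:=\min\{1,\gamma_ay_a/16\}$. Build $z_a:=\lceil\gamma_ay_a/16\rceil$ trains at every selected site and none elsewhere. Define
$$\hat g^h:=\sum_{a\text{ selected}}\frac{g^{a,h}}{p_a},\qquad c_a:=\sum_{\ell:\,a(\ell)=a}\Big(\lambda_\ell+\sum_{h\in H}\frac{\hat g^h_\ell}{h}\Big),\qquad\sigma_v:=\sum_{h\in H}\ \sum_{\substack{a\text{ selected}\\ \operatorname{tail}(a)=v}}\frac{|g^{a,h}|}{h\,p_a}.$$
For a selected site we have $\gamma_ay_a/p_a\le16z_a$. Together with (2c) and $\sum_h1/h\le2$, this gives
$$\sigma_v\le96\sum_{a:\,\operatorname{tail}(a)=v}z_a\bar q_a.\tag{5}$$

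**Lemma 5.2.** *There is an integer $Q=O(\log n)$, $Q\ge10$, such that the following hold simultaneously with probability at least $1/4$.*

1. *The cost of $z$ is at most $\sum_ak_ay_a$.*
2. *$c(A)\le100|H|N^2\theta B$.*
3. *$\frac12m_\ell(h)-Qu_\ell\le\hat g^h_\ell\le2m_\ell(h)+Qu_\ell$ for all $\ell$ and $h$.*

*Proof.* We show that each statement fails with probability at most $1/4$.

1.: We have $\lceil1/\gamma_a\rceil\le2/\gamma_a$ and $\mathbb Ez_a\le\gamma_ay_a/8$. The expected cost is thus at most $\frac14\sum_ak_ay_a$. Apply Markov's inequality.

2.: The expectation of $\hat g^h_\ell$ is $\sum_ag^{a,h}_\ell$, which is at most $6h\lambda_\ell$ by (2d). By Markov's inequality, $c(A)\le(1+24|H|)\sum_\ell\lambda_\ell$ with probability at least $3/4$. Every walk has at most $4N^2$ links, so $\sum_\ell\lambda_\ell\le4N^2\theta B$.

3.: A sum $X$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Hence $\frac12\mathbb EX-t\le X\le2\mathbb EX+t$ fails with probability at most $2e^{-t}$. This remains true if a nonnegative constant is added to $X$.

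By (2c), the estimate applies to $X=\hat g^h_\ell/(48u_\ell)$, where the sites with $p_a=1$ contribute the constant. By (2b) and (2d), $\mathbb E\hat g^h_\ell$ is within $5u_\ell$ of $m_\ell(h)$. There are $2|A||D||H|$ pairs $(\ell,h)$. Take $t=\ln(16|A||D||H|)$ and an integer $Q\ge48t+10$. $\square$

**Proposition 5.3.** *If statement 3 of Lemma 5.2 holds, then $(c,\sigma)$ is $\Gamma$-admissible for $\theta$ with $\Gamma=O(\log^{3r+1}n)$.*

*Proof.* Condition (4b) holds because $\lambda$ routes $\theta b$ within the capacities $c$.

*The scale of a link.* Let $h_\ell$ be the smallest $h\in H$ with $m_\ell(h)\ge4Qu_\ell$, or $\infty$ if there is none. Put $s_{\ell,h}:=\min\{h,h_\ell\}$. Since $m_\ell(1)\le u_\ell$, we have $h_\ell\ge2$. If $h_\ell$ is finite, then $m_\ell(h_\ell)\le2m_\ell(h_\ell/2)<8Qu_\ell$. The monotonicity of $m_\ell(h)/h$ and Lemma 5.2 now give
$$\frac{m_\ell(h)}h\le\frac{8Qu_\ell}{s_{\ell,h}},\qquad\frac{\hat g^h_\ell}h\le\frac{17Qu_\ell}{s_{\ell,h}},\qquad\hat g_\ell^{h_\ell}\ge Qu_\ell\ \text{ if }h_\ell<\infty.\tag{6}$$

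*Splitting the load.* Label position $j$ of a walk $P$ of $\lambda$ with the largest $h\in H$ such that $h\le\max\{1,\tau_j(P)\}$. Let $\lambda_{\ell,h}$ be the load on $\ell$ from positions with label $h$. Then $\lambda_{\ell,1}\le u_\ell$, and $\lambda_{\ell,h}\le m_\ell(h)/h$ for $h\ge2$. Therefore
$$c_{\ell,h}:=\lambda_{\ell,h}+\frac{\hat g^h_\ell}h\le\frac{25Qu_\ell}{s_{\ell,h}},\qquad\beta_{a(\ell)}c_{\ell,h}^r\le2(25Q)^r\frac{d_\ell}{s_{\ell,h}},\tag{7}$$
where the second estimate uses $r\ge1$.

Each $c_a$ is the sum of $J:=2|D||H|$ terms $c_{\ell,h}$. Thus (4a) holds whenever $\Gamma\ge4(25QJ)^r$. Convexity and (7) also yield
$$\beta_ac_a^{r+1}\le2(25QJ)^r\sum_{\ell:\,a(\ell)=a}d_\ell\sum_h\frac{c_{\ell,h}}{s_{\ell,h}}.\tag{8}$$
For $h>h_\ell$, (6) and (7) give $c_{\ell,h}/s_{\ell,h}\le25Qu_\ell/h_\ell^2\le25\hat g^{h_\ell}_\ell/h_\ell^2$. Consequently,
$$\sum_h\frac{c_{\ell,h}}{s_{\ell,h}}\le\sum_h\frac{\lambda_{\ell,h}}h+26|H|\sum_h\frac{\hat g^h_\ell}{h^2}.\tag{9}$$

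*Summing over a node set.* A walk that uses a pipe of $A(U)$ starts in $U$ or uses a pipe of $\delta(U)$. On a walk of $\lambda$, the positions with label $h$ have total length less than $2h$. Hence
$$\sum_{\ell:\,a(\ell)\in A(U)}d_\ell\sum_h\frac{\lambda_{\ell,h}}h\le2|H|\big(c(\delta(U))+\theta|b|(U)\big).$$
A walk of $\hat g^h$ has length at most $h$. Hence, by the definitions of $c$ and $\sigma$,
$$\sum_{\ell:\,a(\ell)\in A(U)}d_\ell\sum_h\frac{\hat g^h_\ell}{h^2}\le\sum_h\frac{\text{weight of the walks of }\hat g^h\text{ that visit }U}{h}\le c(\delta(U))+\sigma(U).$$
With (8) and (9), this proves (4c) for $\Gamma:=\lceil56|H|(25QJ)^r\rceil$. $\square$

## 6 From the Cut Condition to a Steady State

We partition the network into well-connected clusters, each of which can be crossed within a small potential range. Gas that passes from one cluster to another is collected in a low-pressure line and replaced from a high-pressure line. These two lines carry exactly opposite flows, which keeps every station balanced. A fourth line lets the entries and exits of a cluster act as a station: the exits consume low-pressure gas, and the entries supply the same amount at high pressure.

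Let $(c,\sigma)$ be $\Gamma$-admissible for $\theta>0$. We make three normalizations.

- Divide all flow quantities by $\theta$ and multiply $\beta$ by $\theta^r$, so that $\theta=1$.
- Delete the pipes with $c_a=0$.
- Replace $c$ by $2c$ and $\Gamma$ by $2^{\lceil r\rceil+1}\Gamma$, which preserves (4).

There is now a flow $f$ with $\operatorname{div}f=b$ and $|f|\le c$ whose values are multiples of $1/n$. Indeed, after rounding the doubled capacities down to such multiples, a cut with $b(U)\ge1$ still has capacity at least $2b(U)-1\ge b(U)$.

Choose rational numbers $t_a$ with $\beta_ac_a^r/(4\Gamma)\le t_a\le\beta_ac_a^r/(2\Gamma)$. Then $0<t_a\le1$. Put
$$\mu_v:=\sum_{a\in\delta(\{v\})}c_at_a,\qquad\zeta:=\frac1{6n^2},\qquad w_v:=\frac{\mu_v+|b_v|}{24}+\zeta.$$
Condition (4c) implies
$$24\,w(U)\le c(\delta(U))+2|b|(U)+\sigma(U)+4/n\qquad\forall U\subseteq V.\tag{10}$$
Let $L\ge2$ be the smallest integer with $w(V)+c(A)\le2^L\zeta$.

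### 6.1 A partition into clusters

Given a partition of $V$ into *clusters*, a pipe is *crossing* if its ends lie in different clusters. Let $\nu_v$ be the total capacity of the crossing pipes at $v$, and let $\omega:=w+\nu$. We write $c(S,S')$ for the capacity between disjoint sets $S$ and $S'$.

**Lemma 6.1.** *There are a partition and a number $\Lambda=O(L\log n)$, $\Lambda\ge12$, such that*

1. *$\min\{\omega(S),\omega(W\setminus S)\}\le\Lambda\,c(S,W\setminus S)$ for every cluster $W$ and every $S\subseteq W$;*
2. *$\nu(U)\le2w(U)+5c(\delta(U))$ for every $U\subseteq V$.*

*The partition can be computed in time polynomial in the encoding length and in $2^L$.*

*Proof.* Let $\Psi(s):=Ls$ for $0\le s\le\zeta$ and $\Psi(s):=s(L+\log_2(s/\zeta))$ for $s\ge\zeta$. On $[0,2^L\zeta]$, the slope of $\Psi$ lies in $[L,3L]$, and $\Psi(s)\le2Ls$. Every cluster weight $\omega(W)=w(W)+c(\delta(W))$ lies in this interval. Starting from the partition $\{V\}$, we decrease $\sum_W\Psi(\omega(W))$ by two operations.

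*Split.* Suppose that a cluster has two nonempty parts, of weights $s\le s'$, joined by capacity $q\le s/(12L)$. Separating them changes the sum by
$$\Psi(s+q)+\Psi(s'+q)-\Psi(s+s')\le6Lq-s\le-\zeta/2.$$
Leighton and Rao [12] give a polynomial algorithm that minimizes $c(S,W\setminus S)/(\omega(S)\omega(W\setminus S))$ within a factor $O(\log n)$, for arbitrary positive node weights. Up to a factor $2$, the denominator equals $\omega(W)$ times the smaller of the two weights. So we either find a split or know that statement 1 holds with $\Lambda=O(L\log n)$.

*Merge.* A set $U$ that violates statement 2 can be found by a minimum cut computation. Make $U$ a cluster and replace every old cluster $W$ by $W\setminus U$. The new weight of $W\setminus U$ is $\omega(W)-\omega(W\cap U)+c(W\cap U,W\setminus U)$. The sum therefore changes by at most
$$2L\big(w(U)+c(\delta(U))\big)-L\,\omega(U)+3L\,c(\delta(U))=L\big(w(U)-\nu(U)+5c(\delta(U))\big)<-Lw(U)\le-\zeta.$$

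The sum is nonnegative and starts at no more than $2L2^L\zeta$. Hence there are at most $4L2^L$ operations. $\square$

Fix this partition and let $\eta:=26\Lambda$. In each cluster $W$, choose $\rho_v\in[0,|b_v|]$ at the exits, and $\rho_v=0$ elsewhere, such that $\rho(W)$ is the minimum of the total supply and the total demand of $W$. Let $f^{\rm in}_v$ and $f^{\rm out}_v$ be the amounts of $f$ that enter and leave $v$ on crossing pipes. Then $f^{\rm in}+f^{\rm out}\le\nu$.

**Lemma 6.2.** *Every set $U\subseteq V$ with $f^{\rm in}(U)>0$ satisfies*
$$f^{\rm in}(U)+w(U)\le\rho(U)+\sigma(U)+\eta\,c(\delta(U)).$$

*Proof.* For a cluster $W$, (4b) gives $|b|(W)=2\rho(W)+|b(W)|\le(2\rho+\nu)(W)$. Also, $|b|\le24\omega$ and $2\rho+\nu\le48\omega$ hold at every node.

Let $q:=c(W\cap U,W\setminus U)$. If $\omega(W\cap U)\le\Lambda q$, then $|b|(W\cap U)\le24\Lambda q$. Otherwise $\omega(W\setminus U)\le\Lambda q$ by Lemma 6.1, and
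$$|b|(W\cap U)\le(2\rho+\nu)(W)\le(2\rho+\nu)(W\cap U)+48\Lambda q.$$
Summing over the clusters yields $|b|(U)\le2\rho(U)+\nu(U)+48\Lambda c(\delta(U))$. We insert this into (10) and use statement 2 of Lemma 6.1 to obtain
$$20\,w(U)\le4\rho(U)+\sigma(U)+(11+96\Lambda)c(\delta(U))+4/n.$$
Using statement 2 again, together with $\Lambda\ge12$,
$$2\nu(U)+w(U)\le5w(U)+10c(\delta(U))\le\rho(U)+\sigma(U)+\eta\,c(\delta(U))+1/n.$$
Finally, $f^{\rm in}(U)\ge1/n$, so $f^{\rm in}(U)+1/n\le2\nu(U)$. $\square$

### 6.2 Flows with a small potential range

Consider minimum-cost flows in $G$, or in the subgraph induced by a cluster. Pipe $a$ has capacity $\eta c_a$ and cost $t_a$ per unit in either direction. An optimal flow $\varphi$ has potentials $\pi$ with two properties.

- **(P1)** If $a$ carries flow from $v$ to $v'$, then $\pi_v-\pi_{v'}\ge t_a$.
- **(P2)** If $a$ joins $v$ and $v'$ and $\pi_v-\pi_{v'}>t_a$, then $a$ carries $\eta c_a$ from $v$ to $v'$.

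Write $S_s:=\{v:\pi_v>s\}$ and $R:=96\eta(L+1)$. Cuts are taken in the graph under consideration.

**Lemma 6.3.** *Assume (P1) and (P2). Suppose that for all $s\in[s_0,s_1)$ the set $S_s$ is nonempty and*
$$\operatorname{div}\varphi(S_s)+w(S_s)\le\eta\,c(\delta(S_s)).$$
*Then $s_1-s_0\le R/2$.*

*Proof.* Call $a$ *flat* if the potentials at its ends differ by at most $t_a$. By (P1), no flow enters $S_s$. By (P2), every pipe of $\delta(S_s)$ that is not flat is saturated. The assumption therefore implies that the flat pipes of $\delta(S_s)$ have total $c$-value at least $w(S_s)/\eta$.

Integrate this over an interval $[s,s+48\eta]\subseteq[s_0,s_1)$. A flat pipe contributes at most $c_at_a$, and only if it has an end in $S_s$. Hence
$$48\,w(S_{s+48\eta})\le\mu(S_s)\le24\,w(S_s).$$
If $s_1-s_0>48\eta(L+1)$, we obtain a nonempty set of weight at most $2^{-L-1}w(V)<\zeta$, which is impossible. $\square$

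Call a flow *shallow* if it respects the capacities $\eta c$ and satisfies (P1) for some potentials in $[0,R]$.

**Lemma 6.4.**

1. *Let $\hat b$ be a balanced vector on a cluster $W$ with $|\hat b|\le24\omega$. Then there is a shallow flow inside $W$ with net outflow $\hat b$.*
2. *There is a shallow flow $\varphi$ in $G$ with $\operatorname{div}\varphi=f^{\rm in}-e$ for some vector $e$ with $0\le e\le\rho+\sigma$.*

*Proof.* 1.: Every $S\subseteq W$ with $\omega(S)\le\omega(W)/2$ satisfies
$$|\hat b(S)|+w(S)\le25\,\omega(S)\le\eta\,c(S,W\setminus S).$$
In particular, $\hat b$ can be routed. Take a minimum-cost flow, and let $s_0$ be an $\omega$-weighted median of its potentials. By Lemma 6.3, no potential exceeds $s_0+R/2$. The same argument, applied to the negated flow and potentials, shows that none is below $s_0-R/2$.

2.: We may assume $f^{\rm in}\ne0$. Add a sink, and join every node $v$ to it by a directed arc of cost zero and capacity $\rho_v+\sigma_v$. By Lemma 6.2, the supplies $f^{\rm in}$ can be routed to the sink. Take a minimum-cost flow, let $e_v$ be its value on the new arc at $v$, and give the sink potential $0$. Optimality implies $e_v=\rho_v+\sigma_v$ if $\pi_v>0$, and $e_v=0$ if $\pi_v<0$.

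Let $s_1$ be the largest potential of a node with $f^{\rm in}_v>0$. For $0\le s<s_1$ we have $f^{\rm in}(S_s)>0$ and $\operatorname{div}\varphi(S_s)=(f^{\rm in}-\rho-\sigma)(S_s)$. Lemmas 6.2 and 6.3 give $s_1\le R/2$. By (P1), all flow runs through nodes with potentials in $[0,s_1]$. We can therefore truncate the potentials to this interval. $\square$

### 6.3 Assembling four lines

**Theorem 6.5 (Sufficiency of the cut condition).** *Let $(c,\sigma)$ be $\Gamma$-admissible for $\theta>0$, and let $Z:=n(B+c(A)/\theta)$. There is a number $\varepsilon\le1/96$ with*
$$1/\varepsilon=O\big(\Gamma^{1/r}\log^{2+3/r}Z\big)$$
*and the following property. If the trains at every node $v$ can move a total of at least $\varepsilon\sigma_v$, then there is a four-line operation with throughput $\varepsilon\theta$. It can be computed in time polynomial in the encoding length and in $Z$.*

*Proof.* We use the normalizations above, under which $2^L$ is polynomial in $Z$. Take $\varphi$ and $e$ from Lemma 6.4, and write $e=e'+e''$ with $0\le e'\le\rho$ and $0\le e''\le\sigma$. In each cluster $W$, choose $b'_v\in[0,b_v]$ at the entries, and $b'_v=0$ elsewhere, with $b'(W)=e'(W)$. This is possible because $\rho(W)$ is at most the supply of $W$.

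Number the headers of every node from 1 to 4. Line $i$ joins headers with number $i$ and carries the following shallow flow.

| Line | Runs in | Net outflow |
|---|---|---|
| 1 | each cluster | $b'-e'$ |
| 2 | $G$, as the flow $-\varphi$ | $e-f^{\rm in}$ |
| 3 | each cluster | $b-b'+e'+f^{\rm in}-f^{\rm out}$ |
| 4 | $G$, as the flow $\varphi$ | $f^{\rm in}-e$ |

The vectors for lines 1 and 3 are balanced on every cluster $W$, because $b'(W)=e'(W)$ and $b(W)=f^{\rm out}(W)-f^{\rm in}(W)$. Their absolute values are at most $|b|+\nu\le24\omega$, so Lemma 6.4 applies. The flow $-\varphi$ is shallow with the potentials $R-\pi$.

The third copy of each crossing pipe is still unused. If $f$ sends flow from $v$ to $v'$ on this pipe, let the copy carry that amount from header 3 of $v$ to header 4 of $v'$. At node $v$, connect the headers as follows.

- Header 1 receives $b'_v$ from the supply and passes $e'_v$ to header 2.
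- Header 2 also receives $e''_v$ from the trains, and passes $f^{\rm in}_v$ to header 3.
- Header 3 takes the external balance $b_v-b'_v+e'_v$, which is nonnegative at entries and nonpositive at exits. It sends $f^{\rm out}_v$ into crossing pipes.
- Header 4 receives $f^{\rm in}_v$ from crossing pipes. It delivers $e'_v$ to the demand and $e''_v$ to the trains.

Comparison with the table shows that flow is conserved at every header. The external balances at $v$ add up to $b_v$.

Add $(4-i)(R+1)$ to the potentials of line $i$. Then every header $i$ lies at least $1$ above every header $i+1$. So the transfers from header 1 to 2 and from header 2 to 3 go downhill. Moreover, every used pipe copy has a potential drop of at least $t_a$ and carries at most $\eta c_a$.

Finally, divide the potentials by $4R+4$, which places them in $[0,1]$. Multiply all flows by a rational $\varepsilon$ that is within a factor $2$ of the largest value satisfying
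$$\varepsilon^r\le\frac1{4\Gamma\eta^r(4R+4)}.$$
The friction of a copy of $a$ is then at most $\beta_a(\varepsilon\eta c_a)^r\le t_a/(4R+4)$. Its flow is at most $c_a/\Gamma^{1/r}\le\bar f_a$. The trains at $v$ move at most $\varepsilon\sigma_v$. We have $\varepsilon\le1/\eta\le1/96$, and the bound on $1/\varepsilon$ follows from $\eta=O(L^2)$ and $R=O(L^3)$. Besides Lemma 6.1, the construction needs only polynomially many network flow computations. $\square$

**Theorem 6.6 (Compressor placement).** *Consider an instance as in Section 3, with a budget $K\ge0$. Let $\theta^*$ be the supremum of the throughput over all solutions of (1) with $\sum_ak_ay_a\le K$ and over all four-line operations whose stations cost at most $K$.*

*A randomized algorithm computes, in expected polynomial time, stations of cost at most $K$ that admit a four-line operation with throughput at least*
$$\frac{\theta^*}{O\big(\log^{5+4/r}(nB)\big)}.$$
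*The operation itself can be computed in time polynomial in the encoding length and in $B$.*

*Proof.* Maximize $\theta$ subject to $(\mathbf 1,y,\theta)\in\mathcal R$ and $\sum_ak_ay_a\le K$. By Proposition 4.3, the optimum satisfies $\theta\ge\theta^*/4$. We may assume $\theta>0$.

Repeat the sampling of Section 5 until the three statements of Lemma 5.2 hold. They can be checked in polynomial time, and at most four trials are needed in expectation. The stations then cost at most $K$, and $Z$ is polynomial in $n$ and $B$. By Proposition 5.3, $(c,\sigma)$ is $\Gamma$-admissible with $\Gamma^{1/r}=O(\log^{3+1/r}n)$. By (5) and $\varepsilon\le1/96$, the trains have the capacity required in Theorem 6.5, which gives the claim. $\square$

**Remark 6.7.** For one entry and one exit we may take $B=1$, so the whole algorithm runs in expected polynomial time. If only the comparison with model (1) is wanted, one may add the constraints $y\le\mathbf 1$. The algorithm then builds at most one train per site.

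## 7 Two Lower Bounds

We first show that the inequalities of [1] cannot replace system (2), even when four lines are available. For $r=2$, unit resistances, unit boosts, potential range $1$ and flow value $F$, the inequality of [1, Proposition 4.13] for $k$ nested cuts with disjoint cutsets reads
$$n_1+n_2\,k^{3/2}F\,(1-2^{-1/2})\ \ge\ k^{3/2}F.\tag{11}$$
Here $n_1$ counts the built arcs in the cutsets. The number $n_2$ counts the built compressors in the region between the first and the last cut, including those in the cutsets.

**Proposition 7.1.** *For $r=2$, there are networks with one entry $s$, one exit $t$ and an integral placement with the following property. For some flow value $F$, inequality (11) holds for all sequences of $s$-$t$ cuts. Nevertheless, the throughput is $O(F/n^{1/4})$, both in model (1) and on four lines.*

*Proof.* Join $s$ to $t$ by $m$ internally disjoint paths, each with $m$ pipes of unit resistance. Let $b_s=1=-b_t$, and let the flow bounds be large. Install one unit with $\gamma_a=1$ on every pipe of the first path, and let $F=m/2$. Every cutset meets every path, so $n_1\ge km$ and $n_2\ge k$. The first term of (11) suffices for $k\le4$, and the second for $k\ge4$.

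In model (1), the first path carries at most $\sqrt2$ and every other path at most $m^{-1/2}$.

For four lines, decompose the flow. Assign each flow path to the path of $G$ along which it first reaches $t$. The first path is assigned at most $4$, since a pipe copy carries at most $1$. Let another path be assigned $F'$. On its last passage from $s$ to its first visit of $t$, each of these flow paths has friction at most $1$. Their weighted friction on these passages is therefore at most $F'$. By convexity, the four copies of each of the $m$ pipes contribute at least $(F')^3/16$ to it. Thus $F'\le4/\sqrt m$.

The throughput is at most $4+4\sqrt m$ in both cases, and $n=\Theta(m^2)$. $\square$

Next we show that more than one line is necessary. The gadget adapts the standard satisfiability reduction for disjoint connected subgraphs; compare [14].

**Proposition 7.2.** *For every $\epsilon>0$, it is NP-hard to approximate the maximum throughput within $n^{1/r-\epsilon}$ when the numbers of entries and exits are unrestricted. This holds for model (1) and for one-line operations, even if $A^c=\emptyset$ and $B\le n$.*

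*Proof.* Take a 3-SAT formula with $p$ variables and $m$ clauses. The gadget has nodes $v_0,\dots,v_p$, a hub, and one node for each literal and each clause. Both literals of variable $i$ are adjacent to $v_{i-1}$, to $v_i$ and to the hub. Every clause is adjacent to its literals. The balance is $1$ at $v_0$ and at each clause, $-1$ at $v_p$, and $-m$ at the hub. If the gadget has $n_0$ nodes, its pipes have resistance $(m+1)^{-\lceil r\rceil}/n_0$. All flow bounds are large.

Take $T$ copies. Join the hub of each copy but the last to the node $v_0$ of the next copy by a pipe of resistance $1$. Add $1$ to the balance of this hub and subtract $1$ from the balance of this node $v_0$. Each joining pipe is a bridge and carries exactly $\theta$. The flow inside each copy has $\theta$ times the original balances.

Suppose that the formula is satisfiable. In each copy, open the path from $v_0$ to $v_p$ through the false literals. Also open a tree that connects the clauses to the hub through true literals. Open the bridges and close all other pipes. Every component is a tree with total friction at most $2\theta^r$. So $\theta=1/2$ is feasible in both models.

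Conversely, suppose that $\theta>0$ and that, in some copy, the hub has a larger potential than $v_0$. Let $S$ be the set of nodes of this copy with potential above $\pi_{v_0}$. No flow enters $S$ inside the copy, so the original balance of $S$ is nonnegative. Since $S$ contains the hub but not $v_0$, it contains all clauses and has balance zero. Hence no flow leaves $S$ inside the copy either.

The flow from $v_0$ therefore reaches $v_p$ outside $S$, and it passes a literal of every variable. Every clause sends flow to a literal in $S$. Setting the literals in $S$ to true satisfies the formula.

For an unsatisfiable formula, the potential drops on the bridges thus accumulate, and $(T-1)\theta^r\le1$. Choosing $T$ as a sufficiently large polynomial in $n_0$ proves the claim. $\square$

## 8 Outlook

The path estimate behind the cuts of [1], applied at all scales and resolved by compressor, gives a relaxation with a polylogarithmic gap on four lines with control valves. On one line, no polynomial algorithm has such a guarantee for general balances unless P = NP. We do not know whether two or three lines suffice, or whether the factor can be made constant.

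The inequalities (3) remain valid when pipes must be bought or when nodes have individual potential bounds inside the common interval. Our rounding guarantee covers neither case. The constants in the analysis are large, and we have not tested the inequalities in a branch-and-cut solver.
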